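# Sign-rank lower bounds for total functions with one-sided and zero error

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatami, Hosseini, and Meng gave a partial $n$-bit communication problem with randomized complexity $O(1)$ and unbounded-error complexity $\Omega(\log n)$. We obtain a separation of this optimal order for total functions, using more restricted randomized protocols.

- For two players, we construct a total function with a constant-cost protocol with *one-sided* error, and with unbounded-error complexity $\Omega(\log n)$. On such functions, the VC dimension, Forster's method, monochromatic rectangles, and the $\mathbb Z_2$-index all give only constant lower bounds.
- For any fixed number $k\ge3$ of players in the number-on-forehead model, we give an explicit total function with a four-bit *zero-error* protocol, and with unbounded-error complexity $\Omega(\log n)$. No such function exists for two players.
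- In learning theory, the first construction gives a total concept class of constant margin that half-spaces of low dimension cannot even weakly approximate.

## 1 Introduction

Let $\mathrm R(\cdot)$ denote bounded-error communication complexity with shared randomness, and let $\mathrm U(\cdot)$ denote unbounded-error complexity with private randomness. Hatami, Hosseini, and Meng [HHM23] used the Borsuk–Ulam theorem to show that Gap Hamming Distance with a linear gap has $\mathrm R=O(1)$ and $\mathrm U=\log n-O(1)$. Newman's theorem [New91] rules out a larger gap. Frick, Hosseini, and Vasileuski [FHV26] later determined the sign-rank of this problem up to lower-order terms.

That example has a promise, and its protocol errs on both sides. For total functions, [HHM23, Question 6.1] asked whether $\mathrm U$ can be unbounded when $\mathrm R=O(1)$. The candidate proposed there, the hypercube, has bounded sign-rank by a theorem of Göös, Harms, Imbach, and Sokolov [GHIS25]. Building on work of Gavinsky [Gav26], Wang and Wu [WW26] constructed a total function with an efficient protocol and no large monochromatic rectangle. Their protocol has two-sided error and cost $O(\log n\log\log n)$.

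Our first result removes the promise and one side of the error, and keeps the optimal order of the separation.

> *There is a total $n$-bit problem with a one-sided error protocol of cost $O(1)$ and with $\mathrm U=\Omega(\log n)$.*

A total matrix with such a protocol has large monochromatic rectangles and bounded $\mathbb Z_2$-index (Section 5). The lower bound therefore needs an argument different from those used for Gap Hamming Distance.

With two players, the remaining side of the error cannot be removed, because total matrices of bounded zero-error cost have bounded rank [HHH23]. Our second result shows that a third player suffices to remove it.

> *For every fixed $k\ge 3$, there is an explicit total number-on-forehead problem with a zero-error protocol of cost $4$ and with $\mathrm U=\Omega(\log n)$.*

In both results the constant in front of $\log n$ is smaller than the constant $1$ known for partial functions. The two-player construction is probabilistic.

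### 1.1 Notation

Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. The density of a subset $S$ of a finite set $V$ is $\operatorname{dens}(S)=|S|/|V|$. Inner products and norms of real functions on $V$ use the uniform probability measure. We write $|w|$ for Hamming weight and $\odot$ for the entrywise product. Half-spaces are affine, and may be open or closed.

### 1.2 Background

The *sign-rank* $\mathbf{rk}_\pm(A)$ of a sign matrix $A_{\mathcal X\times\mathcal Y}$ is the least $d$ for which there are vectors $u_x,v_y\in\mathbb R^d$ with $A(x,y)\langle u_x,v_y\rangle>0$ for all $x,y$. By [PS86],
$$\mathrm U(A)=\log\mathbf{rk}_\pm(A)+O(1). \tag{1}$$

The *one-sided error* complexity $\mathrm R^1(A)$ is the least cost of a shared-randomness protocol that is always correct on the $+1$ entries, and is correct with probability at least $2/3$ on each $-1$ entry. A *zero-error* protocol also uses shared randomness. It is never wrong, but on each input it may abstain with probability at most $1/3$.

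In the *number-on-forehead* model, player $j$ sees every input except the $j$-th. The players write on a common board, whose contents determine the output. As for two players, $\mathrm U$ is the least cost of a private-randomness protocol that is correct with probability greater than $1/2$ on every input. For any fixed number of players with $n$-bit inputs, Newman's argument gives
$$\mathrm U=O(\mathrm R+\log n). \tag{2}$$

### 1.3 Communication complexity

**Theorem 1.1 (One-sided error).** *For every $n$ there is a total $2^n\times2^n$ sign matrix $A$ such that*

*(i) $\mathrm R^1(A)\le65$;*

*(ii) $\mathbf{rk}_\pm(A)=\Omega(n^{1/41})$, and hence $\mathrm U(A)=\Theta(\log n)$.*

The multiparty problem is a table of Gap Hamming Distance instances. The last $k-2$ inputs select one instance.

**Definition 1.2.** Let $k\ge3$, let $q,\ell\in\mathbb N$, and put $I=[q]^{k-2}$. The first two inputs are $x=(x_1,\dots,x_\ell)$ and $y=(y_1,\dots,y_\ell)$, where $x_i,y_i\in\{-1,1\}^I$. The remaining inputs form $z=(z_3,\dots,z_k)\in I$. We say that $(x,y)$ has *pattern* $\sigma\in\{-1,1\}^I$ if $x_i\odot y_i=\sigma$ for at least $2\ell/3$ indices $i$. Define
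$$F_{k,q,\ell}(x,y,z)=\begin{cases}\sigma_z&\text{if $(x,y)$ has pattern $\sigma$},\\ 1&\text{if $(x,y)$ has no pattern.}\end{cases}$$

**Theorem 1.3 (Zero error).** *There is an absolute constant $C\in\mathbb N$ with the following property. Let $k\ge3$ and $r\ge1$ be integers, and set $q=16k^2r$, $\ell=Cq^{4k}$, and $F=F_{k,q,\ell}$. In the number-on-forehead model,*

*(i) $F$ has a zero-error protocol of cost $4$ in which the players speak simultaneously;*

*(ii) $\mathrm U(F)>\log r$.*

Each input has at most $Cq^{5k}$ bits. Taking the largest $r$ that fits in $n$ bits gives
$$\mathrm U(F)\ge\frac{\log n}{5k}-2\log k-O(1).$$
By (2), this has optimal order for fixed $k$. There is also a deterministic protocol of cost $\lceil\log q\rceil+1$, in which player 1 announces $z_3$ and player 3 answers. So unbounded error saves only $O(\log k)$ bits over determinism for this function.

The closest earlier multiparty result is due to Beame, David, Pitassi, and Woelfel [BDPW10]. They obtained a logarithmic gap between shared and private randomness with *bounded* error. Chattopadhyay and Mande [CM18] separated multiparty models in the other direction, using functions that are easy with unbounded error.

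### 1.4 Learning theory

We regard rows as data points and columns as concepts. Theorem 1.1 follows from a stronger geometric statement.

**Theorem 1.4.** *Let $d\ge2$ and $K=d^2+1$. There is a total sign matrix $A_{\mathcal X\times\mathcal Y}$ with $\log(|\mathcal X|+|\mathcal Y|)=O(d^{41})$ and $\mathrm R^1(A)\le65$ that has the following property. For every $\phi:\mathcal X\to\mathbb R^d$, there are a column $y$ and distinct rows $x_1,x_1',\dots,x_K,x_K'$ such that*

*(i) $A(x_j,y)=1$ and $A(x_j',y)=-1$ for all $j$;*

*(ii) every half-space separates $\phi(x_j)$ from $\phi(x'_j)$ for at most $d$ values of $j$.*

Under the uniform distribution on these $2K$ points, every half-space has error at least $\frac12-\frac1{2d}$ on the concept $y$. This is a lower bound on approximate sign-rank for a total class of constant margin. Bindua, Hatami, Karimi, and Robere [BHKR26] proved such bounds for the partial class of large-margin half-spaces. They also use large sets that no hyperplane splits simultaneously, but their argument passes through monochromatic rectangles.

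Since $d^2<K$, no Boolean combination of $d$ half-spaces represents $y$ either. This is stronger than a sign-rank bound, because small sign-rank is not preserved under intersection [BJ26].

The combinatorial source of Theorem 1.4 is the following.

**Theorem 1.5 (Transversals at constant cost).** *For all integers $a\ge K\ge2$, there is a total sign matrix $A_{\mathcal X\times\mathcal Y}$ with $\log(|\mathcal X|+|\mathcal Y|)=O(K^8a^8)$, and a partition $\mathcal X=X_1\cup\dots\cup X_K$ into parts of size at least $2^{a+1}$, such that*

*(i) $\mathrm R^1(A)\le65$;*

*(ii) every column has exactly one $+1$ entry in each $X_j$;*

*(iii) for all $S_j\subseteq X_j$ with $|S_j|\ge2^{-a}|X_j|$, some column has a $+1$ entry in every $S_j$.*

### 1.5 Dimension reduction and orthogonality

Suppose that the inner products between two sets of $N$ unit vectors are all either zero or bounded away from zero. The Johnson–Lindenstrauss lemma distinguishes the two cases by a threshold in dimension $O(\log N)$. A power of $\log N$ is necessary.

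**Corollary 1.6.** *For every $N=2^n$, there are unit vectors $u_1,\dots,u_N,v_1,\dots,v_N$ with nonnegative coordinates and $\langle u_x,v_y\rangle\in\{0\}\cup[\frac1{35},1]$ that have the following property. If $u'_x,v'_y\in\mathbb R^d$ and $\tau\in\mathbb R$ satisfy*
$$\langle u'_x,v'_y\rangle\le\tau\iff\langle u_x,v_y\rangle=0\qquad\text{for all }x,y,$$
*then $d=\Omega((\log N)^{1/41})$.*

## 2 Proof of Theorem 1.5

We start from a Cayley graph generated by rank-one matrices modulo a code. Adjacency in this graph can be tested by first using the code to clear a few random rows. The test is sound on every non-edge. On an edge, it is correct whenever the chosen rows miss the support of the rank-one matrix.

We show that the edges for which this is likely already expand. We then keep a sparse random set of vertices for Alice. Bob has few neighbours in this set, so he can recognize every choice of rows that might cause an error.

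Fix the parameters
$$c=a+4,\qquad m=\big(2c(c+1)K\big)^2,\qquad t=(c+1)\sqrt m,\qquad h=10K^2m,\qquad s=10h,$$
$$\alpha=2^{-a-2},\qquad\eta=2^{-2m}.$$
Then $cKt=m/2$ and $s^2=O(K^8a^8)$. Also $s\le100m^2$ and $m\ge\max(16a^4,10^4)$, so
$$\frac{\alpha}{2s^2}\ge2^{-m}. \tag{3}$$

### 2.1 The graph

We use the rank-metric codes of Delsarte [Del78] and Gabidulin [Gab85]. Orthogonality of binary matrices refers to the form $\sum_{i,j}\Lambda_{ij}M_{ij}$.

**Lemma 2.1.** *There is a subspace $\mathcal C\subseteq\mathbb F_2^{s\times s}$ of dimension $cs$ such that*

*(i) for every $c$-element set $J\subseteq[s]$, restriction to the rows in $J$ is a bijection $\mathcal C\to\mathbb F_2^{J\times s}$;*

*(ii) every nonzero element of $\mathcal C$ has rank greater than $s-c$;*

*(iii) every nonzero element of $\mathcal C^\perp$ has rank greater than $c$.*

*Proof.* Identify $\mathbb F_2^s$ with $\mathbb F_{2^s}$, and identify a matrix $M$ with the map $u\mapsto u^{\mathsf T}M$. Let $\mathcal C$ consist of the maps $u\mapsto\sum_{i=0}^{c-1}\gamma_iu^{2^i}$ with $\gamma_i\in\mathbb F_{2^s}$. A nonzero polynomial of this form has at most $2^{c-1}$ roots. This gives the dimension and (ii).

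It also shows that for each $c$-dimensional subspace $E$, the restriction map $\mathcal C\to\operatorname{Hom}(E,\mathbb F_2^s)$ is injective, and hence bijective. Coordinate subspaces give (i).

If $\Lambda\ne0$ has rank at most $c$, write $\Lambda=\sum_{i=1}^cu_iv_i^{\mathsf T}$ with the $u_i$ independent and some $v_i\ne0$. Its pairing with $M$ is $\sum_iu_i^{\mathsf T}Mv_i$. The vectors $u_i^{\mathsf T}M$ can be prescribed freely with $M\in\mathcal C$, so $\Lambda\notin\mathcal C^\perp$. ∎

Let $V=\mathbb F_2^{s\times s}/\mathcal C$. Write $u\in\mathbb F_2^s$ as $(u',u'')$, where $u'$ consists of the first $m$ coordinates. Call $u$ *light* if $|u'|\le t$.

Two elements $x,y\in V$ are *neighbours* if $x+y=uv^{\mathsf T}+\mathcal C$ for some $u,v\in\mathbb F_2^s$. They are *light neighbours* if $u$ can be chosen light. Each element has at most $4^s$ neighbours.

### 2.2 Upper bound

The last step of the next protocol is the standard random sketch for matrix rank; see [SS24].

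**Lemma 2.2.** *Let $\mathcal X$ be a finite multiset in $V$, and let $\mathcal Y\subseteq V$. Suppose that each $y\in\mathcal Y$ has at most $K$ neighbours in $\mathcal X$, all of them light. Put $A(x,y)=1$ for neighbours and $A(x,y)=-1$ otherwise.*

*There is a protocol in which Alice sends four bits and Bob outputs $-1$ with probability $0$ if $A(x,y)=1$, and with probability at least $9/128$ otherwise. Consequently, $\mathrm R^1(A)\le65$.*

*Proof.* For each neighbour $x\in\mathcal X$ of $y$, fix a representation $x+y=uv^{\mathsf T}+\mathcal C$ with $u$ light. Let $\Gamma_y\subseteq[m]$ be the union of the supports of these vectors $u'$. Bob knows $\Gamma_y$, and $|\Gamma_y|\le Kt$.

The players share a uniform $c$-element set $J\subseteq[m]$ and independent uniform matrices $P,Q\in\mathbb F_2^{s\times2}$. By Lemma 2.1(i), each coset $x\in V$ contains a unique matrix $x^J$ that vanishes on the rows in $J$. The map $x\mapsto x^J$ is linear. Alice sends $P^{\mathsf T}x^JQ$. Bob outputs $-1$ exactly when
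$$J\cap\Gamma_y=\emptyset\qquad\text{and}\qquad P^{\mathsf T}(x+y)^JQ\text{ is invertible}.$$

Suppose that $A(x,y)=1$. If $J\cap\Gamma_y=\emptyset$, the fixed representative $uv^{\mathsf T}$ vanishes on the rows in $J$, so it equals $(x+y)^J$. Hence Bob never outputs $-1$.

Suppose that $A(x,y)=-1$. Then $M=(x+y)^J$ has rank at least $2$ for every $J$. The set $J$ misses $\Gamma_y$ with probability at least $1-cKt/m=1/2$. Given $J$, the matrix $MQ$ has rank $2$ with probability at least $\frac34\cdot\frac12$. In that case $P^{\mathsf T}MQ$ is uniform, so it is invertible with probability $\frac38$. The product of these bounds is $9/128$.

Finally, $(1-9/128)^{16}<1/3$. Sixteen repetitions and one output bit cost $65$ bits. ∎

### 2.3 Expansion of the light edges

Let $\mu$ be the distribution of $uv^{\mathsf T}+\mathcal C$, where $u$ is a uniform light vector and $v$ is independent and uniform. Define the self-adjoint operator
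$$Tf(y)=\mathbb E_{z\sim\mu}f(y+z).$$
By Lemma 2.1(ii), distinct matrices of rank at most one lie in distinct cosets. A nonzero such matrix determines $u$ and $v$, and there are at least $2^{s-m}$ light vectors. Therefore
$$\mu(0)\le2^{m+1-s},\qquad\mu(z)\le2^{m-2s}\quad\text{for }z\ne0. \tag{4}$$

For $w\in\mathbb F_2^m$, define $T_w$ in the same way, with $u$ uniform subject to $u'=w$. Then $T$ is the average of the $T_w$ over $|w|\le t$.

The characters of $V$ are indexed by $\Lambda\in\mathcal C^\perp$. The eigenvalue of $T_w$ at $\Lambda$ is
$$\mathbb E_{u'',v}(-1)^{u^{\mathsf T}\Lambda v}=\mathbb E_p\big[\mathbf 1[p''=0]\,(-1)^{w\cdot p'}\big], \tag{5}$$
where $p=\Lambda v$ is uniform in the column space of $\Lambda$.

The next proof combines the $T_w$ with signed weights. The weights come from the Chebyshev approximation of the OR function [NS94].

**Lemma 2.3.** *If $S\subseteq V$ has density at least $\alpha$, then $T\mathbf 1_S\ge2\eta$ on a set of density at least $1-\frac1{2K}$.*

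*Proof.* Let $P_t$ be the Chebyshev polynomial of degree $t$, and put
$$g(i)=\frac{P_t(1+(1-i)/m)}{P_t(1+1/m)}.$$
The denominator is at least $\frac12(1+1/\sqrt m)^t\ge2^c$. Thus $g(0)=1$ and $|g(i)|\le2^{-c}$ for $1\le i\le m$.

The function $p'\mapsto g(|p'|)$ on $\mathbb F_2^m$ has Fourier degree at most $t$ and is bounded by $1$. Hence
$$g(|p'|)=\sum_{|w|\le t}\psi(w)(-1)^{w\cdot p'}\qquad\text{with }|\psi(w)|\le1.$$

Let $\Psi=\sum_{|w|\le t}\psi(w)T_w$. By (5), its eigenvalue at $\Lambda$ is $\mathbb E_p[\mathbf 1[p''=0]\,g(|p'|)]$. This equals $1$ at $\Lambda=0$. For $\Lambda\ne0$, Lemma 2.1(iii) gives $\Pr[p=0]\le2^{-c}$, so the eigenvalue has absolute value at most $2^{1-c}$.

With $\rho=\operatorname{dens}(S)$, Parseval's identity gives $\|\Psi\mathbf 1_S-\rho\|^2\le4^{1-c}\rho$. So $\Psi\mathbf 1_S\ge\rho/2$ outside a set of density at most
$$4^{2-c}/\alpha=2^{-a-2}\le\frac1{2K}.$$
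Pointwise, $\Psi\mathbf 1_S\le\sum_{|w|\le t}T_w\mathbf 1_S\le2^mT\mathbf 1_S$. Since $\alpha2^{-m-1}\ge2\eta$, the lemma follows. ∎

For a later union bound, we approximate the sets in Lemma 2.3 by members of a small family.

**Lemma 2.4.** *There is a family $\mathcal G$ of subsets of $V$, each of density at least $1-\frac1{2K}$, with $\ln|\mathcal G|\le2^{s^2/2}$ and the following property. For every $S\subseteq V$ of density at least $\alpha$, some $G\in\mathcal G$ satisfies*
$$\operatorname{dens}\{y\in G:T\mathbf 1_S(y)<\eta\}\le2^{-h}.$$

*Proof.* Let $\Lambda''$ consist of the last $s-m$ rows of $\Lambda$. By (5), the eigenvalue of $T$ at $\Lambda$ has absolute value at most $2^{-\operatorname{rank}\Lambda''}$. Let $E$ be the span of the characters with $\operatorname{rank}\Lambda''\le h$. Then
$$\dim E\le2^{ms+2hs}\le2^{0.3s^2},$$
and every $T\mathbf 1_S$ is within $2^{-h}$ of the unit ball of $E$.

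This ball has a $2^{-h}$-net of size at most $(3\cdot2^h)^{\dim E}\le\exp(2^{s^2/2})$. So the sets of density at least $\alpha$ fall into at most that many classes, with $\|T\mathbf 1_S-T\mathbf 1_{S'}\|\le4\cdot2^{-h}$ inside each class.

From each class choose one set $S'$, and put $G=\{T\mathbf 1_{S'}\ge2\eta\}$ into $\mathcal G$. Lemma 2.3 gives the required density of $G$. For $S$ in the same class,
$$\operatorname{dens}\{y\in G:T\mathbf 1_S(y)<\eta\}\le16\cdot4^{-h}/\eta^2\le2^{-h}.\qquad∎$$

### 2.4 Choosing the rows

We now transfer the expansion to sparse random sets, in the spirit of Conlon and Gowers [CG16]. We give the sets rapidly increasing sizes, which allows a direct union bound.

For $j\in[K]$, put
$$\lambda_j=2^{-(6K-j)m},\qquad N_j=\lambda_j4^{-s}|V|,\qquad\beta_0=\tfrac12,\qquad\beta_j=2^{-4m}\lambda_j\beta_{j-1}.$$
Since $|V|=2^{s(s-c)}$, each $N_j$ is an integer and $N_j\ge2^{0.8s^2}$. Also $\beta_j\ge2^{-9K^2m}$. By (4), for $0\le j\le K$,
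$$2^{-h}\le\beta_j/2\qquad\text{and}\qquad\mu(0)\le\eta\beta_j/4. \tag{6}$$

Let $X_j$ be a list of $N_j$ uniform elements of $V$, with all choices independent. Different positions in the lists count as different rows.

Given $S_i\subseteq X_i$ for $i\le j$, let $B_j$ be the set of $y\in V$ that have a light neighbour in each of $S_1,\dots,S_j$. In particular, $B_0=V$. Given $S_1,\dots,S_{j-1}$ and $G_{j+1},\dots,G_K\in\mathcal G$, define
$$B=B_{j-1}\cap G_{j+1}\cap\dots\cap G_K,\qquad W=\{x\in V:T\mathbf 1_B(x)<\eta\beta_{j-1}/2\}. \tag{7}$$
Call $y$ *crowded* if it has a neighbour in every $X_j$, and at least two in some $X_j$.

**Claim 2.5.** *With positive probability, all of the following hold.*

*(a) For every $j$ and every set $W$ as in (7) with $\operatorname{dens}(W)<\alpha$, at most $2\alpha N_j$ members of $X_j$ lie in $W$.*

*(b) Every $y\in V$ has at most $s^2$ neighbours in $X_1\cup\dots\cup X_K$.*

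*(c) The crowded elements have density less than $\beta_K$.*

*Proof.* For (a), condition on $X_1,\dots,X_{j-1}$. The number of sets $W$ is at most
$$2^{N_1+\dots+N_{j-1}}|\mathcal G|^K\le\exp\big(2^{1-m}N_j+K2^{s^2/2}\big)\le e^{\alpha N_j/6}.$$
By the Chernoff bound, each violates (a) with probability at most $e^{-\alpha N_j/3}$. So (a) fails with probability at most $Ke^{-\alpha N_1/6}<1/4$.

A fixed $y$ has at most $\lambda_j$ neighbours in $X_j$ in expectation, and $\sum_j\lambda_j\le2\lambda_K\le1/4$. A union bound over $s^2$-tuples of rows shows that (b) fails with probability at most $|V|4^{-s^2}<1/4$.

Similarly, $y$ is crowded with probability at most $\sum_i\frac{\lambda_i}2\prod_j\lambda_j\le\lambda_K\prod_j\lambda_j$. By Markov's inequality, with probability at least $3/4$ the crowded elements have density at most
$$4\lambda_K\prod_j\lambda_j=2^{2-5Km}\prod_j\lambda_j<2^{-1-4Km}\prod_j\lambda_j=\beta_K.\qquad∎$$

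Fix lists that satisfy Claim 2.5.

**Claim 2.6.** *Suppose that $S_i\subseteq X_i$ and $|S_i|\ge4\alpha N_i$ for all $i$. Then for $0\le j\le K$ and all $G_{j+1},\dots,G_K\in\mathcal G$,*
$$\operatorname{dens}(B_j\cap G_{j+1}\cap\dots\cap G_K)\ge\beta_j.$$

*Proof.* We use induction on $j$. The case $j=0$ holds because each $G_i$ has density at least $1-\frac1{2K}$. Let $j\ge1$, and take $B$ and $W$ from (7).

We first show that $\operatorname{dens}(W)<\alpha$. Otherwise, apply Lemma 2.4 to $W$ to obtain a set $G$. The induction hypothesis gives $\operatorname{dens}(B\cap G)\ge\beta_{j-1}$. By (6), $T\mathbf 1_W\ge\eta$ on a subset of $B$ of density at least $\beta_{j-1}/2$. This yields the contradiction
$$\eta\beta_{j-1}/2\le\langle\mathbf 1_B,T\mathbf 1_W\rangle=\langle T\mathbf 1_B,\mathbf 1_W\rangle<\eta\beta_{j-1}/2.$$

By Claim 2.5(a), at least $2\alpha N_j$ members of $S_j$ lie outside $W$. By (4) and (6), each of them has at least $\frac14\eta\beta_{j-1}2^{2s-m}$ light neighbours in $B$. All these neighbours lie in $B_j\cap G_{j+1}\cap\dots\cap G_K$, and by Claim 2.5(b) each is counted at most $s^2$ times. Using (3), this set has density at least
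$$\frac{2\alpha N_j\cdot\eta\beta_{j-1}2^{2s-m}}{4s^2|V|}=\frac\alpha{2s^2}\,2^{-3m}\lambda_j\beta_{j-1}\ge\beta_j.\qquad∎$$

*Proof of Theorem 1.5.* Let $\mathcal X=X_1\cup\dots\cup X_K$. Let $\mathcal Y$ consist of those $y\in V$ that have exactly one neighbour in each $X_j$, with all $K$ of these neighbours light. Define $A$ as in Lemma 2.2.

Both $\mathcal X$ and $\mathcal Y$ have at most $2^{s^2}$ elements, and $N_j\ge2^{a+1}$. Lemma 2.2 gives (i), and (ii) holds by construction.

For (iii), note that $2^{-a}=4\alpha$. Claim 2.6 gives $\operatorname{dens}(B_K)\ge\beta_K$, so by Claim 2.5(c) some $y\in B_K$ is not crowded. Its unique neighbour in each $X_j$ is light and lies in $S_j$. Hence $y\in\mathcal Y$ is the required column. ∎

## 3 Proofs of Theorems 1.4 and 1.1

We use the quantitative form, due to Bukh and Vasileuski, of the same-type lemma of Bárány and Valtr [BV98].

**Theorem 3.1 ([BuV23, Theorem 1 and Lemma 4]).** *Let $K>d\ge2$, and let $P_1,\dots,P_K\subset\mathbb R^d$ be disjoint finite sets whose union is in general position. There are subsets $P'_j\subseteq P_j$ with $|P'_j|\ge d^{-50d^3}K^{-d^2}|P_j|$ such that no hyperplane meets the convex hulls of $d+1$ of them.*

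*Proof of Theorem 1.4.* Apply Theorem 1.5 with $K=d^2+1$ and $a=\lceil50d^3\log d+d^2\log K\rceil$. Then $K^8a^8=O(d^{41})$.

Fix $\phi$. Half-spaces cut out finitely many subsets of $\mathcal X$, and each can be cut out by a half-space whose boundary misses $\phi(\mathcal X)$. All these subsets are still cut out after a small enough perturbation of $\phi$. We may therefore assume that $\phi$ is injective and that its image is in general position.

Theorem 3.1, applied to the sets $\phi(X_j)$, gives $S_j\subseteq X_j$ with $|S_j|\ge2^{-a}|X_j|\ge2$. By Theorem 1.5(iii), some column $y$ has a $+1$ entry $x_j$ in every $S_j$. Choose any $x'_j\in S_j\setminus\{x_j\}$. Theorem 1.5(ii) gives $A(x'_j,y)=-1$.

If a half-space separates $\phi(x_j)$ from $\phi(x'_j)$, then its boundary meets the convex hull of $\phi(S_j)$. This happens for at most $d$ values of $j$. ∎

*Proof of Theorem 1.1.* We may assume that $n$ is large. Choose $d=\Omega(n^{1/41})$ so that the matrix of Theorem 1.4 has at most $2^n$ rows and at most $2^n$ columns. Repeat rows and columns to reach size $2^n\times2^n$.

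A representation of rank at most $d$ would give one half-space separating all $K>d$ pairs. Thus $\mathbf{rk}_\pm(A)>d$. Equations (1) and (2) give $\mathrm U(A)=\Theta(\log n)$. ∎

*Proof of Corollary 1.6.* Take the same matrix and the four-bit protocol of Lemma 2.2. Index coordinates by pairs $(\omega,M)$, where $\omega$ is a value of the shared randomness and $M$ is a message. The coordinate of $u_x$ is $\sqrt{\Pr[\omega]}$ if Alice sends $M$, and $0$ otherwise. The coordinate of $v_y$ is $\sqrt{\Pr[\omega]/6}$ if Bob answers $M$ with $-1$, and $0$ otherwise.

Then $\|u_x\|=1$. There are six invertible $2\times2$ binary matrices, so $\|v_y\|\le1$, and one extra coordinate makes $v_y$ a unit vector. The inner product is $0$ on the $+1$ entries, and at least $9/(128\sqrt6)>1/35$ on the others. The dimension bound follows from Theorem 1.4 as above. ∎

## 4 Proof of Theorem 1.3

### 4.1 Upper bound

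The players share a uniform $i\in[\ell]$. Player 1 writes $(y_i)_z$, and player 2 writes $(x_i)_z$. Player 3 sees both $x$ and $y$, and uses two bits to report which of the following holds.

- There is no pattern. The output is $1$.
- The pattern is $x_i\odot y_i$. The output is $(x_i)_z(y_i)_z$.
- There is a different pattern. The protocol abstains.

Every output is correct, and the last case has probability at most $1/3$.

### 4.2 Lower bound

Players $3,\dots,k$ have short inputs, so for fixed $(x,y)$ their behaviour is described by few real parameters. A similar count appears in lower bounds for simultaneous messages [BGKL03]. We eliminate these parameters and find a large rectangle of pairs $(x,y)$ that misses some pattern. Concentration of measure then gives a contradiction.

We use the following results. All implied constants are absolute.

**(F1)** [War68] If $L\ge p$, then $L$ real polynomials of degree at most $k$ in $p$ variables attain at most $(4ekL/p)^p$ sign patterns in $\{-1,1\}^L$. Also, if $Q$ has degree at most $E\ge1$, then $\{Q\ne0\}\subseteq\mathbb R^D$ has at most $6(2E)^D$ connected components.

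**(F2)** [BB12, Theorem 1.1] There is a constant $C_0\ge1$ with the following property. If $H\ne0$ and $Q$ are polynomials on $\mathbb R^D$ of degrees at most $\delta\ge1$ and $E\ge2\delta$, then $\{H=0,\ Q\ne0\}$ has at most $C_0^D\delta E^{D-1}$ connected components.

**(F3)** [BPR96] Suppose that a subset of $\mathbb R^D\times\mathbb R^p$ is defined by $L$ polynomial inequalities of degree at most $k\ge2$. Then its projection to $\mathbb R^D$ is a Boolean combination of sign conditions on polynomials whose number and degrees are at most $(Lk)^{O(pD)}$.

**(F4)** [McD89] In a product of $\ell$ finite probability spaces, any two sets of measure at least $\kappa$ contain points that differ in at most $\sqrt{2\ell\ln(1/\kappa)}$ coordinates. This is the bounded differences inequality applied to the distance from one of the sets.

The next lemma uses the polynomial partitioning of Guth and Katz [GK15]. What matters for us is that $\log(1/\kappa)$ is polynomial in $D$ and $\log\delta$.

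**Lemma 4.1.** *Let $D,\delta\ge2$, and let $\nu$ be an absolutely continuous probability measure on $\mathbb R^D$. Let $(S_y)$ be a finite family of measurable sets with $\mathbb E_y\,\nu(S_y)\le1/8$. Suppose that the boundary of each $S_y$ lies in the zero set of a nonzero polynomial $H_y$ of degree at most $\delta$.*

*Then some open set of measure at least $\kappa$ is disjoint from $S_y$ for at least a $\kappa$ fraction of the indices $y$, where*
$$\log(1/\kappa)=O(D\log\delta+D^2\log D).$$

*Proof.* Let $i$ be the least integer with $2^i\ge4\delta(2C_0D^2)^D$.

The polynomials of degree at most $2^{j/D}$ in each variable form a space of dimension greater than $2^j$. By the Stone–Tukey theorem [ST42], any $2^j$ finite absolutely continuous measures are simultaneously bisected by a nonzero member of this space. For $j=0,\dots,Di-1$, use it to bisect the $\nu$-measure of all $2^j$ sign classes of the polynomials chosen so far.

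The product $Q$ of the chosen polynomials has degree at most
$$\sum_{j<Di}D2^{j/D}\le E:=2D^22^i.$$
Call the connected components of $\{Q\ne0\}$ *cells*. Each cell has measure at most $2^{-Di}$, and their measures sum to $1$. By (F1), there are at most $M=6(2E)^D$ cells.

At least half of the indices $y$ satisfy $\nu(S_y)\le1/4$. Fix such a $y$. Each cell that meets $\{H_y=0\}$ contains a component of $\{H_y=0,\ Q\ne0\}$. By (F2), these cells have total measure at most
$$C_0^D\delta E^{D-1}2^{-Di}\le\delta(2C_0D^2)^D2^{-i}\le\tfrac14.$$
The cells contained in $S_y$ have total measure at most $1/4$. So do the cells of measure less than $1/(4M)$.

Some cell is therefore of none of these three kinds. It is connected, misses the boundary of $S_y$, and is not contained in $S_y$. Hence it is disjoint from $S_y$.

By the pigeonhole principle, one such cell serves at least a $1/(2M)$ fraction of all indices. Take $\kappa=1/(4M)$. ∎

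*Proof of Theorem 1.3(ii).* Suppose that $\mathrm U(F)\le\log r$. The protocol has at most $r$ transcripts, and the probability of each is a product of one factor per player. So the expected output has the form
$$\sum_{\tau=1}^ra_\tau(x,z)\,b_\tau(y,z)\prod_{j=3}^kw_{\tau,j}(x,y,z_{-j}), \tag{8}$$
where $z_{-j}$ is $z$ with $z_j$ omitted. This number is nonzero and has the sign of $F(x,y,z)$.

Put $L=q^{k-2}$, $D=rL$, and $p=L/(16k)=krq^{k-3}$. Collect the values $a_\tau(x,z)$ into a vector $a(x)\in\mathbb R^D$, and define $b(y)\in\mathbb R^D$ likewise. For fixed $(x,y)$ there are $(k-2)rq^{k-3}\le p$ values $w_{\tau,j}(x,y,z_{-j})$. Pad them with zeros to form $w(x,y)\in\mathbb R^p$. Then (8) equals $P_z(a(x),b(y),w(x,y))$ for a fixed polynomial $P_z$ of degree $k$.

For $\sigma\in\{-1,1\}^I$, define the open set
$$S_{y,\sigma}=\{\xi\in\mathbb R^D:\ \exists w\in\mathbb R^p\ \ \forall z\in I,\ \ \sigma_zP_z(\xi,b(y),w)>0\}.$$
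There are finitely many inputs and (8) never vanishes. So we can choose a small open ball $O_x$ around each $a(x)$ such that
$$(x,y)\text{ has pattern }\sigma\ \Longrightarrow\ O_x\subseteq S_{y,\sigma}. \tag{9}$$
Let $\nu$ be the distribution of a uniform point of $O_x$, for a uniform $x$.

**Choosing a pattern.** Fix $\xi$ and $y$. By (F1), the number of $\sigma$ with $\xi\in S_{y,\sigma}$ is at most
$$(64ek^2)^{L/(16k)}\le2^{L/2}\le2^L/8.$$
By averaging, some $\sigma$ satisfies $\mathbb E_y\,\nu(S_{y,\sigma})\le1/8$. Fix this $\sigma$.

**Finding a rectangle.** Apply (F3) to $S_{y,\sigma}$. The product of the nonzero polynomials in the resulting description vanishes on the boundary of $S_{y,\sigma}$, and has degree at most $\delta=(Lk)^{O(pD)}$. Since $p,L,k\le D$, we have $\log\delta=O(D^2\log D)$.

Lemma 4.1 gives an open set $O$ with $\nu(O)\ge\kappa$, and a set $Y'$ of density at least $\kappa$, such that $O\cap S_{y,\sigma}=\emptyset$ for all $y\in Y'$. Here
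$$\ln(1/\kappa)=O(D^4)=O(q^{4k}).$$
The set $X'=\{x:O_x\cap O\ne\emptyset\}$ has density at least $\nu(O)\ge\kappa$. By (9), no pair in $X'\times Y'$ has pattern $\sigma$.

**Concentration.** Choose $C$ so that $\ell=Cq^{4k}\ge18\ln(1/\kappa)$. This is possible because the bound on $\kappa$ does not involve $\ell$. Apply (F4) in $(\{-1,1\}^I)^\ell$ to the sets
$$X'\qquad\text{and}\qquad\{(\sigma\odot y_1,\dots,\sigma\odot y_\ell):y\in Y'\}.$$
We obtain $x\in X'$ and $y\in Y'$ with $x_i=\sigma\odot y_i$ for all but at most $\ell/3$ indices $i$. This pair has pattern $\sigma$, a contradiction. ∎

## 5 Concluding remarks

We first explain why the earlier general methods cannot prove Theorem 1.1. Let $A$ be any total matrix with $\mathrm R^1(A)=O(1)$.

By [HHH23], $A$ has a monochromatic rectangle of constant density. Repeating rows and columns extends this to every product measure. By [HHM23, Eqs. (10) and (11)], the VC dimension, average margin, and rectangle bounds are then all $O(1)$.

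**Remark 5.1.** The $\mathbb Z_2$-index of the sign complex of [FHV26] is also $O(1)$. The protocol gives a distribution on all-$(-1)$ rectangles that covers each $-1$ entry with probability at least some $\delta=\Omega(1)$. Add an all-$(-1)$ row to $A$ and to every rectangle. For a set $P$ of columns, let $R(P)$ be the set of rows that equal $+1$ throughout $P$.

A chain $R(P_0)\supsetneq\dots\supsetneq R(P_g)$ yields $-1$ entries $(x_i,y_i)$ with $x_i\in R(P_{i-1})\setminus R(P_i)$ and $y_i\in P_i$. Since $A(x_j,y_i)=1$ for $j>i$, no rectangle in the distribution contains two of these entries. So $g\le1/\delta$.

A nonempty simplex of the sign complex is a pair $(P,P')$ of column sets such that some row is $+1$ on one set and $-1$ on the other. Then $R(P)\ne R(P')$: use that row if both sets are nonempty, and the added row otherwise. Hence $(P,P')\mapsto(R(P),R(P'))$ induces an equivariant map to a free order complex of dimension at most $2/\delta$. This dimension bounds the index.

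We have not optimized the exponent $1/41$. Reaching exponent $1$, the largest that the Johnson–Lindenstrauss lemma allows, seems to need a different construction.

**Question 5.2.** Is there a total $N\times N$ sign matrix with $\mathrm R^1(A)=O(1)$ and $\mathbf{rk}_\pm(A)=\Omega(\log N)$?

**Question 5.3.** Can the factor $1/k$ in the multiparty lower bound be removed?
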